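# The Exact Mean-Variance Frontier of Inter-delivery Times in Large, Heavily Loaded Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor in a control loop must be heard often and at even intervals. When many sensors share lossy wireless channels these demands conflict, since each retransmission delays other sensors. Singh, Guo and Kumar asked for the Pareto frontier between the means and variances of inter-delivery times, and derived an index policy for a surrogate objective.

We determine the frontier itself for large networks whose load $1-\varepsilon$ tends to one. The number of channels is fixed, and there are finitely many classes of reliability and variance requirement. Each client has its own required mean. These means are at least $\varepsilon^{-3-\gamma}$ for some $\gamma>0$, and within a factor $e^{1/\varepsilon}$ of each other. The limiting frontier is given exactly by a problem of pooling classes in pairs.

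We then consider identical lossy clients with required mean much larger than $\varepsilon^{-2}$. The frontier cannot be reached by giving them equal means, and the exponent $3$ cannot be lowered. On one channel, the index policy with its best idling threshold has asymptotically four times the variance of the frontier.

## I. Introduction

Throughput measures how often a client is served, and the variance of its inter-delivery times measures how regularly. Singh, Guo and Kumar [1] posed the problem of trading one against the other when $N$ clients share $K$ unreliable channels. To obtain a bandit problem, they replaced the variance by a cost linear in the time since the last delivery. That cost measures a second moment. In a large network the second moment is dominated by the squared mean, so a policy can be nearly optimal for it and far from optimal for the variance.

We work with the variance directly. Let the throughput requirements occupy a fraction $1-\varepsilon$ of the capacity. Let class $c$ have reliability $p_c$ and share $\rho_c$ of the load, and let it require a standard deviation of at most $\sigma_c/(K\varepsilon)$. We construct a function $\Psi$ such that, as $\varepsilon\to0$ under the size conditions in the abstract,

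$$\Psi(\rho,\sigma)<1\ \Longrightarrow\ \sigma\text{ is achievable}\ \Longrightarrow\ \Psi(\rho,\sigma)\le1 .$$

When all clients have reliability $p<1$, the frontier is the hyperplane

$$\sum_c\rho_c\sigma_c=\frac{1-p}{2p}.$$

Our contributions are a lower bound that holds for all causal policies (Theorem 1) and a policy that attains it (Theorem 2). The policy gives clients slightly different periods, so that delays suffered together in one cycle are dispersed in the next. Theorem 3 shows that, for identical lossy clients, unequal periods are necessary. Theorem 4 gives the exact inter-delivery distribution of the index policy for identical clients on one channel.

## II. Related Works

Li, Li and Eryilmaz [2] study service regularity through the normalized second moment of inter-service times, and come within a system-dependent factor of a lower bound. The surrogate cost of [1] is closely related to the age of information [3]. These results do not determine the variance when it is small compared with the squared mean. For reliable channels, minimizing the variability of gaps is the NP-hard response time variability problem [4].

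The closest characterizations are the second-order capacity regions of Guo et al. [5] and Wang and Hou [6]. They concern the long-run variance of the *number* of deliveries, which can vanish while individual gaps are irregular. The martingale we use appears in [6]. The idea of dividing a common fluctuation among clients in proportion to their standard deviations appears in both works.

Brownian models of appointment schedules are studied in [7]. The multiplier in Lemma 2 is suggested by the monotone follower problem [8]. The reduction to pairs in Lemma 1 resembles the pooling of Rayo and Segal [9] in information design.

## III. System Model

Time is slotted, and every client always has a packet. In each slot the access point attempts the packets of at most $K$ distinct clients. An attempt for client $i$ succeeds with probability $p_i$, independently of everything else, and its outcome is known at the end of the slot. A policy may use the whole history, randomize, and leave channels unused.

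Let $D_i(1),D_i(2),\dots$ be the inter-delivery times of client $i$. A policy *meets* the requirement $(m_i,v_i)$ if, for some constant $\mu_i\le m_i$, almost surely

$$\lim_{k\to\infty}\frac1k\sum_{l\le k}D_i(l)=\mu_i,\qquad \limsup_{k\to\infty}\frac1k\sum_{l\le k}(D_i(l)-\mu_i)^2\le v_i .$$

We consider a sequence of networks with

$$\sum_i\frac1{Kp_im_i}=1-\varepsilon,\qquad\varepsilon\downarrow0 .$$

The number $K$ and the classes $c=1,\dots,C$ are fixed. Class $c$ has reliability $p_c\in(0,1]$, and its part of the above sum tends to $\rho_c>0$. The $m_i$ may differ within a class. Put $\nu_c=(1-p_c)/p_c$.

A vector $\sigma\in(0,\infty)^C$ is *achievable* if, for all small $\varepsilon$, some policy meets $(m_i,\sigma_c^2/(K\varepsilon)^2)$ for every class $c$ and every client $i$ in it.

In the proofs we write $n=1/\varepsilon$ and count time in channel *uses*, numbering the $K$ uses of a slot consecutively. This multiplies $m_i$ and $\mu_i$ by $K$, and turns $D_i$ into $KD_i+O(1)$. In these units $\sum_i1/(p_im_i)=1-\varepsilon$, and the required standard deviation is $\sigma_cn+O(1)$.

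## IV. Pooling Formulation

A *pool* is a pair $(x,y)$ with $x\in[0,\infty)^C$ and $y\in(0,\infty)^C$. It represents a part of the schedule in which a load $x_c$ of class $c$ is served with standard deviation $y_cn$. With $|x|=\sum_cx_c$, its cost is

$$\varphi(x,y)=\frac{|x|\,(x\cdot\nu)}{2\,x\cdot y},\qquad \varphi(0,y)=0 .$$

This will be the spare capacity that the pool needs, in units of $\varepsilon$. A *design* is a finite family of pools with

$$\sum_\alpha x^\alpha=\rho,\qquad \sum_\alpha x_c^\alpha(y_c^\alpha)^2\le\rho_c\sigma_c^2\quad\text{for all }c.\tag{1}$$

Define

$$\Psi(\rho,\sigma)=\inf_{\text{designs}}\ \sum_\alpha\varphi(x^\alpha,y^\alpha).$$

**Lemma 1.**

1. $\Psi(\rho,t\sigma)=\Psi(\rho,\sigma)/t$, and $\Psi$ is continuous at positive arguments.
2. Pools containing at most two classes suffice.
3. If a random pool satisfies $\mathbb Ex=\rho$ and $\mathbb E[x_cy_c^2]\le\rho_c\sigma_c^2$ for all $c$, then $\mathbb E\varphi(x,y)\ge\Psi(\rho,\sigma)$.

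*Proof.* Homogeneity is immediate. Together with monotonicity, it gives continuity in $\sigma$. If $\rho'$ is close enough to $\rho$, scale the loads of a design for $\rho'$ by $1-\delta$ and add the pool $(\rho-(1-\delta)\rho',\sigma)$, which costs $O(\delta)$. Exchanging $\rho$ and $\rho'$ completes statement 1.

Put $\bar y=x\cdot y/|x|$. Then $x$ lies in the cone $\{x'\ge0:x'\cdot y=\bar y|x'|\}$, on which $\varphi(\cdot,y)$ is linear. The extreme rays of this cone have at most two nonzero coordinates. This proves statement 2.

The mean of an integrable finite-dimensional random vector is a finite convex combination of its values. Apply this to $(x,(x_cy_c^2)_c,\varphi)$, which is homogeneous of degree one in $x$, to obtain statement 3. ∎

## V. Lower Bound for Any Policy

We begin with an inequality between idle time and the standard deviation of a controlled Gaussian process. It allows the noise and the standard deviation to vary arbitrarily in time.

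**Lemma 2.** Let $\xi_1,\dots,\xi_r$ and $0=I_0\le I_1\le\dots\le I_r$ be adapted to a filtration $(\mathcal G_k)$. Suppose that $\xi_k\sim\mathcal N(0,Q_k)$ is independent of $\mathcal G_{k-1}$. If $s_k>0$ bounds the standard deviation of $I_k+\xi_1+\dots+\xi_k$, then

$$\sum_k\frac{Q_k}{2s_k}\le\sum_k\Big(1+\frac{Q_k}{2s_k^2}\Big)\mathbb E(I_k-I_{k-1})+\sqrt5\,s_r .$$

*Proof.* Using independent Brownian bridges, write $\xi_k=B_k(Q_k)$, where $B_k$ is a Brownian motion independent of the earlier stages. Start a process $Z$ from an independent exponential variable of mean one. During stage $k$ let

$$dZ=\frac{dB_k}{s_k}-\frac{du}{2s_k^2},\qquad 0\le u\le Q_k,$$

with reflection at zero. This is a deterministic time change of reflected Brownian motion with drift $-1/2$, whose stationary law is exponential with mean one [10]. So $Z$ has that law at all times. The process $\Phi=Z^2/2\ge0$ has mean $1$ and variance $5$, and

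$$d\Phi=\frac{Z\,dB_k}{s_k}+\frac{1-Z}{2s_k^2}\,du .$$

Let $V_k$ be $I_k+\xi_1+\dots+\xi_k$ minus its mean, and put $\Delta_k=I_k-I_{k-1}$. The process $U(u)=V_{k-1}+B_k(u)$ satisfies

$$U(u)=V_k-(\Delta_k-\mathbb E\Delta_k)-(B_k(Q_k)-B_k(u)).$$

The last increment is independent of $Z(u)$. Since $1-Z\le1$ has mean zero and variance one,

$$\mathbb E[(1-Z)U]\ge-s_k-\mathbb E\Delta_k .$$

Write $\Phi_k$ for the value of $\Phi$ at the end of stage $k$. Itô's product rule and $\Phi_k\Delta_k\ge0$ give

$$\begin{aligned}\mathbb E[\Phi_kV_k]-\mathbb E[\Phi_{k-1}V_{k-1}]&\ge\int_0^{Q_k}\Big(\frac{\mathbb EZ}{s_k}+\frac{\mathbb E[(1-Z)U]}{2s_k^2}\Big)du-\mathbb E\Delta_k\\&\ge\frac{Q_k}{2s_k}-\Big(1+\frac{Q_k}{2s_k^2}\Big)\mathbb E\Delta_k .\end{aligned}$$

Sum over $k$ and use $\mathbb E[\Phi_rV_r]\le\sqrt5\,s_r$. ∎

For the rest of this section, suppose that $\varepsilon^2\min_im_i\to\infty$, and fix policies that achieve $\sigma$.

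**Jobs.** By the martingale strong law, client $i$ occupies a fraction $1/(p_i\mu_i)$ of the uses. These fractions exceed the required loads $1/(p_im_i)$ by at most $\varepsilon$ in total. Hence the clients with $\mu_i<\delta m_i$ have required load at most $\delta\varepsilon/(1-\delta)$. Let $\delta\to0$ slowly, delete these clients, and regard their uses as idle. Now $\min_i\mu_i/n^2\to\infty$, the idle fraction is at most $(1+o(1))/n$, and class $c$ occupies a fraction $\rho_c+o(1)$.

Call each delivery a *job*. Job $j$ of client $i$ has weight $g_j=1/p_i$ and delivery time $T_j$. Its *due time* $a_j$ is the client's previous delivery time plus $\lceil\mu_i\rceil$. The root mean square of $T_j-a_j$ is at most $\sigma_cn+O(1)$.

Put $L=n^{7/4}$ and $e_j=\min(|T_j-a_j|,L)$. A job is *far* if $|T_j-a_j|>L$. By Chebyshev's inequality, far jobs occur at rate $O(n^{-3/2})$.

**A random window.** Let $\nu^*=\max_c\nu_c$. Fix an integer $r$ and $\theta>0$ with $\nu^*\theta^2\le1$. The window consists of $r$ blocks of $b=\lfloor\theta^4n^2\rfloor$ uses. It begins after a time $t_0$ drawn uniformly from $\{1,\dots,\Omega\}$, independently of the system.

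Averaging over $t_0$ turns sums over jobs in an interval into long-run rates. The sums we use are bounded for each fixed network. By Fatou's lemma, we may therefore choose $\Omega$ so large that their almost sure long-run bounds hold in expectation, with arbitrarily small error.

Let $\mathbb E_0$ denote expectation given $t_0$ and the history up to $t_0$. Let $J$ be the set of jobs due within distance $L$ of the window. *This set and its due times are known at $t_0$*, because $\mu_i\gg n^2$.

Let $I(t)$ count the uses in $(t_0,t]$ that are not spent on jobs of $J$. A job outside $J$ that is delivered in the window is far. The expected number of attempts on such jobs equals their expected delivered weight, which is $O(n^{1/2})$. Hence, over any $u$ prescribed uses of the window,

$$\mathbb E[\text{increase of }I]\le u/n+o(n).\tag{2}$$

Let $B(t)$ be the sum of $1-g_j\mathbf 1\{\text{success}\}$ over the remaining uses. It is a martingale with bounded increments, whose conditional variance is $\nu_c$ when class $c$ is served. The signed backlog

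$$W(t)=\sum_{j\in J}g_j\big(\mathbf 1\{a_j\le t\}-\mathbf 1\{T_j\le t\}\big)$$

then satisfies

$$W(t)=I(t)+B(t)+(\text{a function of }t\text{ known at }t_0).\tag{3}$$

Summing over the class-$c$ jobs due in block $k$, define nonnegative vectors $x_k,y_k$ and a number $S_k$ by

$$x_{kc}=\frac1b\sum g_j,\qquad x_{kc}y_{kc}^2=\frac1{bn^2}\,\mathbb E_0\sum g_je_j^2,\qquad S_k=x_k\cdot y_k ,$$

with $y_{kc}=0$ if $x_{kc}=0$. The long-run bounds and the Cauchy–Schwarz inequality give

$$\mathbb Ex_{kc}\to\rho_c,\qquad \mathbb E[x_{kc}y_{kc}^2]\le\rho_c\sigma_c^2+o(1),\qquad \mathbb ES_k\le\rho\cdot\sigma+o(1).\tag{4}$$

Let $U_{kc}$ count the uses of block $k$ spent on class-$c$ jobs of $J$. It differs from their delivered weight by a martingale of size $O(n)$. That weight differs from $bx_{kc}$ only through far jobs and jobs due within $L$ of an end of the block. With (2), this gives

$$\mathbb E\,|U_{kc}/b-x_{kc}|\to0,\qquad \mathbb E\,\big||x_k|-1\big|\to0.\tag{5}$$

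Let $\bar W_k$ be the average of $W$ over block $k$. Job $j$ contributes to $W(t)$ for exactly $|T_j-a_j|$ values of $t$. Hence

$$|\bar W_k|\le Y_k+\mathrm{Err}_k,\qquad \mathbb E_0Y_k^2\le n^2S_k^2,\qquad\mathbb E\,\mathrm{Err}_k=o(n).\tag{6}$$

Here $Y_k=b^{-1}\sum g_je_j$, summed over the jobs due in the block. Its bound follows from Cauchy–Schwarz within classes and Minkowski's inequality across them. The error collects the jobs due within $L$ outside the block and the far jobs, so its mean is $O(Ln/b+n^{1/2})$.

Finally, put

$$M_k=\frac{\mathbb E_0\bar W_k}{n},\qquad S_k'=\sqrt{(S_k^2-M_k^2)^+},\qquad \varphi_k=\frac{|x_k|\,(x_k\cdot\nu)}{2(S_k'+\theta|x_k|)},$$

with $\varphi_k=0$ if $x_k=0$.

**Lemma 3.** With $\zeta=\nu^*\theta^2/2+\sqrt5\,(\rho\cdot\sigma+\theta)/(r\theta^4)$,

$$\frac1r\sum_k\mathbb E\varphi_k\le1+\zeta+o(1).$$

*Proof.* By (2) and (4), it is enough to show that the mean of

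$$\Delta=\Big[\theta^4\sum_k\varphi_k-\Big(1+\frac{\nu^*\theta^2}2\Big)\frac{\mathbb E_0I(t_0+rb)}n-\sqrt5\,(S_r+\theta)\Big]^+$$

tends to zero. Since $\varphi_k\le\nu^*|x_k|/(2\theta)$, (5) gives uniform integrability. So convergence in probability suffices.

Suppose that it fails. By Markov's inequality we can choose, along a subsequence, one history up to $t_0$ in each network such that:

- $\Delta$ stays bounded away from zero;
- the $S_k$ and $\mathbb E_0I(t_0+rb)/n$ stay bounded;
- the error estimates in (5) and (6) hold under $\mathbb E_0$.

Condition on these histories. Pass to a further subsequence along which $x_k,S_k,M_k$ converge, and use the same letters for the limits. By tightness, we may also assume that the block averages of $I/n$, the block increments of $B/n$, and the $\bar W_k/n$ converge jointly in law. Call the limits $I_k$, $\xi_k$ and $W_k$.

Let $V(t)$ be the accumulated conditional variance of $B$. For real $z$, the process

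$$\exp\big(izB/n+z^2V/(2n^2)\big)$$

changes in conditional mean by $O(n^{-3})$ per use. By (5), the increase of $V/n^2$ over block $k$ tends in probability to $Q_k=\theta^4x_k\cdot\nu$. Thus the characteristic function of the $k$th increment of $B/n$, given the past, tends in probability to $e^{-z^2Q_k/2}$. Therefore $\xi_k\sim\mathcal N(0,Q_k)$ is independent of $(I_l,\xi_l)_{l<k}$.

By (6), $\bar W_k/n$ is uniformly integrable. Its limit $W_k$ has mean $M_k$ and second moment at most $S_k^2$, so its standard deviation is at most $S_k'$. The block average of $B/n$ differs from its value at the end of the block by at most $\theta^2\sqrt{\nu^*}\le\theta$ in $L^2$. By (3), Lemma 2 applies with $s_k=S_k'+\theta$.

Since $Q_k/(2s_k^2)\le\nu^*\theta^2/2$ and $|x_k|=1$, that lemma and Fatou's lemma give $\Delta\to0$. This is a contradiction. ∎

**Theorem 1.** *If $\varepsilon^2\min_im_i\to\infty$ and $\sigma$ is achievable, then $\Psi(\rho,\sigma)\le1$.*

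*Proof.* Choose $k$ uniformly and consider the random pool $(x_k,y_k+\theta\mathbf 1)$. Its cost is at most $\varphi_k$, because $S_k'\le S_k$. By (4), its mean load tends to $\rho$, and

$$\mathbb E[x_{kc}(y_{kc}+\theta)^2]\le\rho_c(\sigma_c+\theta)^2+o(1).$$

Lemmas 1 and 3 give $\Psi(\rho,\sigma+\theta\mathbf 1)\le1+\zeta$. Let $r\to\infty$ and then $\theta\to0$. ∎

## VI. The Lower Bound is Achievable

In this section assume that $\Psi(\rho,\sigma)<1$ and, for some fixed $\gamma>0$,

$$\min_im_i\ge\varepsilon^{-3-\gamma},\qquad \frac{\max_im_i}{\min_im_i}\le e^{1/\varepsilon}.\tag{7}$$

The notation of Section V is not used here. Put $a=\min(\gamma,1)/20$ and

$$R=\lceil n^a\rceil,\quad\Lambda=\lceil n^{12a}\rceil,\quad H=\lceil n^{1+3a}\rceil,\quad F=K\lceil n^{2+4a}\rceil .$$

A quantity is *negligible* if it is smaller than every power of $1/n$.

**Frames.** Choose a design of cost below one, with strict inequalities in (1). Reduce its positive loads slightly so that all $p_cx_c^\alpha$ are rational. Put the remainder of each class in an added single-class pool with $y=\sigma$. The strict inequalities persist.

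For each pool, choose integers $d_c\ge0$ with $d_c/p_c$ proportional to $x_c$. A *round* of the pool has $d_c$ *seats* of class $c$, each carrying one job per frame. Define

$$\omega=\sum_c\frac{d_c}{p_c},\quad\bar\nu=\frac{x\cdot\nu}{|x|},\quad\bar y=\frac{x\cdot y}{|x|},\quad\beta_c=\frac{y_c}{\bar y},\quad\lambda=\omega\Big(1+\frac{\bar\nu}{2n\bar y}\Big).$$

The number of attempts needed by a round has mean $\omega$ and variance $\omega\bar\nu$. We allot it $\lambda\ge1$ uses.

Time is divided into frames of length $F$. Pool $\alpha$ has $r^\alpha$ rounds per frame, where $r^\alpha$ is a multiple of $\Lambda$. For an original pool, take the multiple nearest to $|x^\alpha|F/\omega^\alpha$. For the added pool of class $c$, take the least multiple that brings the total number $N_c$ of class-$c$ seats to at least $F\sum_{i\in c}1/m_i+H$. Then

$$r^\alpha\omega^\alpha/F\to|x^\alpha|,\qquad\sum_\alpha r^\alpha\omega^\alpha=(1-\varepsilon)F+O(H).$$

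Give each pool a segment of the frame with local coordinates $[-3H,\,r\lambda+3H]$, rounded to whole slots. Since $H=o(F/n)$, the total length is

$$F-\Big(1-\sum_\alpha\varphi(x^\alpha,y^\alpha)-o(1)\Big)\frac Fn .$$

Thus the segments fit, and we can reserve the last slot of each frame.

**Periods.** Each seat receives a *roster* of $P$ clients of its class, possibly padded with dummies. They occupy the seat in rotation, one per frame.

**Lemma 4.** For large $n$, all clients can be placed on rosters so that $PF\le m_i$ for each client $i$, and $P\equiv u\pmod\Lambda$ for each seat in round $u$.

*Proof.* Sort a class by increasing $m_i$ and fill its seats in turn. If the next client has requirement $m$, choose the largest $P\le m/F$ with the correct residue, and assign the next $P$ clients. Once no clients remain, use dummy rosters.

If a further client remains after a seat is filled, and it has requirement $m'$, then the roster just formed satisfies

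$$\sum_i\frac F{m_i}\ge\frac{m-\Lambda F}{m'}\ge1-\log\frac{m'}m-\frac{\Lambda F}{\min_im_i}.$$

Suppose that clients remained after the last seat. The logarithms telescope to at most $n$, and $N_c\Lambda F/\min_im_i=O(n)$ by (7). We would obtain $F\sum_{i\in c}1/m_i\ge N_c-O(n)$, contradicting $H\gg n$. ∎

After every $\lceil n^{10}\rceil\max P$ frames, each roster moves one step along a cycle through all seats of its class and residue. Each client of class $c$ then has a fraction $x_c^\alpha/\rho_c+o(1)$ of its jobs in pool $\alpha$.

**Release times.** Let $G_j$ be the geometric number of attempts that job $j$ needs. Dummy jobs are simulated while their channel stays idle. If a job is unfinished at the end of its segment, the scheduler completes $G_j$ with private coin tosses. Thus the $G_j$ are independent geometric variables.

Fix a pool. Extend its rounds to all $u\in\mathbb Z$, and its frames to all $f\in\mathbb Z$, by privately simulated jobs that use no channel time. Give the seats of each extra round $u$ the value $P\in\{1,\dots,\Lambda\}$ congruent to $u$.

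Let $X_u^f$ be the sum of the $G_j$ in round $u$ of frame $f$. Let $W^f$ be the stationary solution of

$$W_{u+1}^f=(W_u^f+X_u^f-\lambda)^+,$$

with $W=0$ if $\bar\nu=0$. Put $\tilde W=W-\mathbb EW$. These processes are independent across frames.

We use two results of Kingman [11]. Let the steps of a random walk be a fixed centered variable with variance $s^2>0$ and an exponential moment, minus $d$. As $d\downarrow0$, its maximum multiplied by $2d/s^2$ converges to an exponential law of mean one, and has a uniform exponential tail. Here $s^2/(2d)=n\bar y$, so for some constant $c_0>0$,

$$\operatorname{Var}W\le(1+o(1))\,n^2\bar y^2,\qquad \mathbb P(W>z)\le e^{-c_0z/n}.\tag{8}$$

A class-$c$ job $j$ in round $u_j$ of frame $f$, with roster size $P_j$, has release time

$$t_j=u_j\lambda+\beta_c\tilde W^f_{u_j-5H}+\eta_j,\qquad \eta_j=\beta_c\sum_{l=1}^{R-1}\Big(1-\frac lR\Big)\tilde W^{f-lP_j}_{u_j-5H}.\tag{9}$$

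The second term is the job's share of the current backlog. The term $\eta_j$ carries over the client's earlier displacements and removes them gradually.

A job is released once $t_j$ is known and has passed. In each slot of the segment, the $K$ earliest released unfinished jobs are served, or all of them if there are fewer. They belong to distinct clients. Real jobs unfinished at the end of the segment join a first-come-first-served backup queue, which receives one attempt in each reserved slot.

The next lemma shows that the inherited displacements cancel in aggregate. For an integer $t$, put $v=\lfloor t/\lambda\rfloor$ and

$$A(t)=\sum_{j:\,|u_j-v|\le2H}G_j\big(\mathbf 1\{t_j\le t\}-\mathbf 1\{u_j<v\}\big).$$

**Lemma 5.** Except with negligible probability, $A(t)=-\tilde W_v^f+O(n^{1-a})$.

*Proof.* The release times in the sum depend on the current frame only through rounds before $v-3H$. They are therefore independent of the $O(H)$ variables $G_j$ in the sum. By Bernstein's inequality, replacing each $G_j$ by its mean $1/p_j$ changes $A(t)$ by at most $n^{1-a}$, except with negligible probability.

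Apply the same inequality to the partial sums of $X_u^f-\lambda$, and use (8). With a negligible exception, all jobs in the sum satisfy

$$|\tilde W_{u_j-5H}^f-\tilde W_v^f|\le n^{1-a},\qquad|\tilde W_v^f|\le n^{1+a}.$$

The modified sum then lies between the values at $z=\tilde W_v^f\pm n^{1-a}$ of the monotone function

$$\mathcal A(z)=\sum_{j:\,|u_j-v|\le2H}\frac1{p_j}\big(\mathbf 1\{u_j\lambda+\beta_jz+\eta_j\le t\}-\mathbf 1\{u_j<v\}\big).$$

This function depends only on earlier frames, so it is independent of $\tilde W^f_v$. It suffices to show, uniformly in fixed $|z|\le2n^{1+a}$, that $\mathcal A(z)=-z+O(n^{1-a})$ with a negligible exception.

For $|s|\le H$,

$$\sum_{|u-v|\le2H}\big(\mathbf 1\{u\lambda+s\le t\}-\mathbf 1\{u<v\}\big)=-s/\lambda+O(1).$$

Within a class, all $\eta_j$ have the same centered law. By (8), $|\beta_jz+\eta_j|>H$ has negligible probability. Since $\sum_cd_c\beta_c/p_c=\omega$, we obtain

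$$\mathbb E\mathcal A(z)=-z\omega/\lambda+O(1)=-z+O(n^a).$$

An earlier frame $f'$ affects job $j$ only if $f-f'=lP_j$ for some $l<R$. Each value of $P_j$ occurs in only one residue class of rounds. So changing one earlier frame changes $\mathcal A(z)$ by $O(RH/\Lambda)$. These bounds sum to $O(RH)$, since each job involves fewer than $R$ earlier frames. Their squares therefore sum to

$$O(R^2H^2/\Lambda)=O(n^{2-4a}).$$

By McDiarmid's inequality, a deviation of $n^{1-a}$ has negligible probability. ∎

Call a frame *good* if the following hold in every pool:

- the estimate of Lemma 5, for all integers $t\in[-2H,r\lambda+2H]$;
- $G_j\le n^a$ and $|t_j-u_j\lambda|\le H$, for all jobs with $-5H\le u_j\le r+5H$.

By (8), Lemma 5 and a union bound, a frame is bad with negligible probability.

**Lemma 6.** In a good frame, every job finishes within $O(n^{1-a})$ of $t_j$. In a bad frame $f$, every real job finishes within $(Y_f+2)F$ of the start of the frame, where $\mathbb EY_f^2$ is negligible.

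*Proof.* Consider a good frame, and first suppose that all release times are known in advance. Let $v'=\lfloor t'/\lambda\rfloor$. The work released in $(t,t']$ is at most

$$\sum_{v\le u<v'}X_u^f+A(t')-A(t).$$

The recursion for $W$ bounds the sum by $\lambda(v'-v)+W^f_{v'}-W^f_v$. By Lemma 5 the $W$ terms cancel, leaving $t'-t+O(n^{1-a})$.

Whenever fewer than $K$ jobs are present, the unfinished work is at most $Kn^a$. At all other times work is removed at full rate. So the unfinished work is always $O(n^{1-a})$, and so is the time from a job's release to its completion.

In particular, round $u$ finishes by $u\lambda+2H$. The rounds needed to compute $t_j$ finish by $(u_j-5H)\lambda+2H<t_j-K$. By induction over slots, the causal policy coincides with the one just analyzed.

Let $U_f$ be zero in a good frame. In a bad frame, let it be a sum of fresh geometric service requirements, one for each seat. The backup work after the arrivals of frame $f$ is at most $1+Y_f$, where

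$$Y_f=\sup_{k\ge1}\,(U_{f-k+1}+\dots+U_f-k)^+ .$$

Each $U_f$ has negligible $L^8$ norm and depends on $O(RF)$ frames. Each frame enters $O(RF)$ of the $U_f$. Hence the $U_f$ split into $O(R^2F^2)$ families of independent variables.

By the Marcinkiewicz–Zygmund inequality, a centered sum of $k$ of them has $L^8$ norm at most $\delta\sqrt k$, with $\delta$ negligible. As $\mathbb EU_f\le1/2$,

$$\mathbb EY_f^2\le\sum_{k\ge1}(2/k)^6\,\delta^8k^4=O(\delta^8).\qquad∎$$

**Theorem 2.** *If (7) holds and $\Psi(\rho,\sigma)<1$, then $\sigma$ is achievable.*

*Proof.* Fix a class-$c$ client with roster size $P$. Let $z_k$ and $T_k$ be the absolute release and delivery times of its $k$th job. Write $\|\cdot\|$ for the limit superior of the root mean square over $k$. The release times and the bounds of Lemma 6 are functions of independent, identically distributed frames, with periodic dependence on $f$. The ergodic theorem therefore converts the expectations below into almost sure time averages.

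If two successive jobs use the same seat, (9) gives

$$z_k-z_{k-1}-PF=\beta_c\Big(\tilde W^f_{u-5H}-\frac1R\sum_{l=1}^R\tilde W^{f-lP}_{u-5H}\Big).$$

Its mean square is $\beta_c^2(1+1/R)\operatorname{Var}W\le(1+o(1))y_c^2n^2$. Changes of seat affect a fraction at most $n^{-10}$ of the gaps, each with mean square deviation $O(F^2)$. Hence

$$\|z_k-z_{k-1}-PF\|^2\le n^2\Big(\sum_\alpha\frac{x_c^\alpha}{\rho_c}(y_c^\alpha)^2+o(1)\Big).\tag{10}$$

Let $\hat z_k$ equal $z_k$ in good frames, and the start of the frame otherwise. This sequence is increasing. By (8) and Lemma 6, both $\|z_k-\hat z_k\|$ and $\|T_k-\hat z_k\|$ are $o(n)$. In particular, $T_k/k\to PF\le m_i$.

The backup queue may reorder the client's jobs. The first $k$ deliveries still belong to the first $k+o(k)$ jobs. Sorting a finite sequence cannot increase its squared distance from an increasing sequence. So the ordered delivery times are also within $o(n)$ of $\hat z_k$ in $\|\cdot\|$.

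The triangle inequality, (10) and the strict form of (1) now give a standard deviation of at most $(\sigma_c-\delta)n$, for some fixed $\delta>0$ and all large $n$. ∎

**Corollary.** *Assume (7).*

1. *If all $p_c$ equal $p$, then $\Psi(\rho,\sigma)=(1-p)/(2p\,\rho\cdot\sigma)$.*
2. *For weights $w_c>0$, the infimum of $\sum_cw_c\sigma_c^2$ over achievable $\sigma$ is $\frac14\check f(\rho)^3$. Here $\check f$ is the lower convex envelope, on the probability simplex, of*

$$f(x)=(x\cdot\nu)^{2/3}\Big(\sum_cx_c\rho_c/w_c\Big)^{-1/3}.$$

*Proof.* For statement 1, Jensen's inequality bounds the cost of a design below by $\nu/(2\sum_\alpha x^\alpha\cdot y^\alpha)$. By (1) and Cauchy–Schwarz, $\sum_\alpha x^\alpha\cdot y^\alpha\le\rho\cdot\sigma$. The single pool $(\rho,\sigma)$ attains the bound.

For statement 2, put $u^\alpha=|x^\alpha|^{-1}\sum_cx^\alpha_c\rho_c/w_c$. Cauchy–Schwarz gives

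$$\sum_cw_c\sigma_c^2\ge\sum_\alpha|x^\alpha|(\bar y^\alpha)^2/u^\alpha,$$

with equality when (1) is tight and $y_c^\alpha\propto\rho_c/w_c$. Subject to $\sum_\alpha|x^\alpha|\bar\nu^\alpha/(2\bar y^\alpha)\le1$, Hölder's inequality shows that the right side has infimum

$$\tfrac14\Big(\sum_\alpha|x^\alpha|\,f(x^\alpha/|x^\alpha|)\Big)^3 ,$$

approached with $(\bar y^\alpha)^3\propto\bar\nu^\alpha u^\alpha$. Minimize over decompositions of $\rho$, and apply Theorems 1 and 2. ∎

The choice of pools can matter by an arbitrarily large factor. Take two classes with $p_1<p_2=1$, $\sigma_1=\sigma_2$ and $\rho_1<\rho_2$. Pair class 1 with an equal load of class 2, and spend almost all of the variance allowance of class 2 there. Compared with the single pool $(\rho,\sigma)$, this divides the cost by nearly $(1+\sqrt{\rho_2/\rho_1})/2$.

## VII. Suboptimality of the Index Policy

Now let all clients have the same reliability $p<1$ and the same requirement $m$. Under (7), the frontier is $\sigma=\nu/2$. We first show that both the unequal periods and the exponent in (7) are needed.

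**Theorem 3.** *Suppose that $\varepsilon^2m\to\infty$. There is $\kappa>0$, depending only on $p$, such that $\sigma\ge(1+\kappa)\nu/2$ in each of the following cases:*

1. *$\sigma$ is achieved by policies that give all clients the same mean;*
2. *$\sigma$ is achievable and $\varepsilon^3m\to0$.*

*Proof.* Use the notation of Section V, and let $\langle\cdot\rangle$ denote expectation averaged over blocks. Lemma 3, (5) and Jensen's inequality give

$$\langle S'\rangle\ge\frac{\nu}{2(1+\zeta)}-\theta-o(1).$$

By (6), $\sqrt{S_k'^2+M_k^2}\le S_k+\mathbb E_0\mathrm{Err}_k/n$. Convexity of the Euclidean norm and (4) then give

$$\langle S'\rangle^2+\langle|M|\rangle^2\le\sigma^2+o(1).\tag{11}$$

It remains to bound $\langle|M|\rangle$ below. We do so by showing that the due times retain the noise of the preceding cycle.

Take $\theta^4=\tau/q$, where $q\ge2$ is an integer and $r\ge2q$. Define

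$$\psi(t)=\tfrac1b\#\{s\in\text{block }k+q:s\ge t\}-\tfrac1b\#\{s\in\text{block }k:s\ge t\}.$$

This is a trapezoid of height one and sum $qb$. Its second differences have absolute sum at most $4/b$. Put $\Gamma=\sum_j\psi(a_j)/p-qb$. Then

$$n(M_{k+q}-M_k)=\Gamma+\mathbb E_0\sum_t\psi(t)\big(I(t)-I(t-1)\big),\tag{12}$$

and the last term has mean at most $(\tau+o(1))n$.

Clients with $\mu_i<2m/3$ occupy at most a fraction $3\varepsilon$ of the uses. Omitting them changes $\Gamma$ by at most $(3\tau+o(1))n$ in mean. All sums below are over the other clients.

Let $m'$ be the common value of $\lceil\mu_i\rceil$ in case 1, and $\lceil m\rceil$ in case 2. In both cases

$$\sum_i\frac{m'-\lceil\mu_i\rceil}{p\mu_i}=o(n^2),\tag{13}$$

since in case 2 the sum is at most $\varepsilon m+1$.

For a job $j$ of client $i$, put $\chi_j(t)=\psi(t+\lceil\mu_i\rceil)-\psi(t+m')$. Each delivery creates the next due time, so what remains of $\Gamma$ is

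$$\Big[\frac1p\sum_j\psi(T_j+m')-qb\Big]+\frac1p\sum_j\chi_j(a_j)+\frac1p\sum_j\big(\chi_j(T_j)-\chi_j(a_j)\big).$$

Summed over all translations of the window, $|\chi_j(T_j)-\chi_j(a_j)|$ is at most $4|T_j-a_j|(m'-\lceil\mu_i\rceil)/b$. By (13), the third term is $o(n)$ in $L^1$.

The second term is known at time $t_0-m'$. Indeed, each due time in it was set by time $t_0+rb-2\lceil\mu_i\rceil\le t_0-m'$.

Up to an error of mean at most $(4\tau+o(1))n$ from the other uses, the bracket equals

$$\Xi=\sum_t\psi(t+m')\big(\mathbf 1\{\text{success at }t\}/p-1\big),$$

summed over the uses spent on the retained clients. This is a martingale sum starting after $t_0-m'$. For large $n$ we have $\mathbb E\Xi^2\ge\nu\tau n^2/3$ and $\mathbb E\Xi^4=O(\tau^2n^4)$. Hölder's inequality gives $\mathbb E|\Xi|\ge2c_1\sqrt\tau\,n$, with $c_1>0$ depending only on $p$.

Adding a known quantity to a conditionally centered variable at worst halves its $L^1$ norm. Therefore (12) gives

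$$\mathbb E|M_k|+\mathbb E|M_{k+q}|\ge c_1\sqrt\tau-8\tau-o(1).$$

Fix $\tau$ so that $4c_2:=c_1\sqrt\tau-8\tau>0$. Summing over $k\le r-q$ gives $\langle|M|\rangle\ge c_2-o(1)$. Let $n\to\infty$, then $r\to\infty$, then $q\to\infty$ in (11). We obtain $\sigma^2\ge\nu^2/4+c_2^2$. ∎

For identical clients, the index policy of [1] serves the client with the longest time since delivery. That policy never idles. To let it use spare capacity, we allow it to idle while this time is below a threshold $h$, which amounts to idling when every index is below a fixed subsidy. The original policy is the case $h=0$.

**Theorem 4.** *Let $K=1$ and $N\ge2$. Under threshold $h$, the steady-state inter-delivery time is a sum of $N$ independent geometric$(p)$ variables, conditioned to exceed $h$. If $\varepsilon^2N\to\infty$, the least variance among thresholds with mean at most $m$ is $(1+o(1))\nu^2/\varepsilon^2$. Under (7), this is asymptotically four times the optimum.*

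*Proof.* Clients are served cyclically, and successive deliveries satisfy

$$T_k=\max(T_{k-1},T_{k-N}+h)+G_k .$$

The last $N-1$ gaps $g_1,\dots,g_{N-1}$ between deliveries form a Markov chain. It is irreducible and aperiodic, since a gap longer than $h$ is always possible and leaves the next $N-1$ gaps unconstrained.

Put $\Sigma=g_1+\dots+g_{N-1}$. The next gap is $g_N=(h-\Sigma)^++G_k$. Give each state the weight $(1-p)^{\max(\Sigma,h)}$. The joint weight of $(g_1,\dots,g_N)$ is then

$$p(1-p)^{g_1+\dots+g_N-1}\,\mathbf 1\{g_1+\dots+g_N>h\}.$$

This is symmetric in the gaps, so the normalized weights are stationary. The inter-delivery time $D=g_1+\dots+g_N$ has the stated law.

A mean of at most $m=N/(p(1-\varepsilon))$ requires $h<m$. Passing to subsequences, there are two cases.

If $h\le N/p+O(\sqrt N)$, the conditioning event has probability bounded away from zero. Every atom of $D$ then has mass $O(N^{-1/2})$. Its variance is at least a constant times $N\gg\varepsilon^{-2}$.

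Otherwise $h=N/(p(1-\varepsilon'))$, with $\varepsilon'<\varepsilon$ and $\varepsilon'\sqrt N\to\infty$. For $d>h$, the ratio

$$\frac{\mathbb P(D=d+1)}{\mathbb P(D=d)}=\frac{(1-p)d}{d-N+1}$$

decreases in $d$. It equals $1-(1+o(1))\varepsilon'/\nu$ when $d-h=O(1/\varepsilon')$. Thus $\varepsilon'(D-h)/\nu$ converges, with all moments, to an exponential law of mean one. So $\operatorname{Var}D\sim(\nu/\varepsilon')^2$.

Finally, $h=\lfloor m-2\nu/\varepsilon\rfloor$ meets the mean requirement and has $\varepsilon'\sim\varepsilon$. ∎

## VIII. Concluding Remarks

For large networks with finitely many classes satisfying (7), the heavy-traffic mean-variance frontier is $\Psi(\rho,\sigma)=1$. It is attained by pooling classes in pairs, giving clients slightly different periods, and correcting past delays gradually.

The result is asymptotic, and the policy has not been tuned for moderate network sizes. The exact frontier at a fixed load remains open. So does its value for identical clients with $\varepsilon^{-2}\ll m\ll\varepsilon^{-3}$, where Theorem 3 shows that it is strictly worse.
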